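# Near Quadratic Lower Bounds on Grid Breakpoints in Distributionally Robust Sum of Fractionals Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of logit fractions in $M$ continuous variables are commonly optimized by cutting each variable into $K$ pieces that all the fractions share. Bose, Sinha and Mai apply this to $\chi^2$ distributionally robust objectives and bound the error by $O(1/K)$, with a constant that depends on how steep the utilities are. We ask how much can be gained by fitting the breakpoints to the data.

For their facility cost problem with nondecreasing utilities of unrestricted steepness, at fixed accuracy and fixed robustness radius, the worst case number of pieces per variable is at least $M^{1-o(1)}$, and it is $o(M)$. The lower bound comes from nearly complete Ruzsa–Szemerédi graphs. On our instance, every grid with $M^{2-\delta}$ breakpoints in total loses almost the entire objective under some box constraint. For radius at most one, we determine the optimal error as a function of dimension, number of pieces, steepness and radius, up to a factor $M^{o(1)}$. Finally, even when general linear constraints are given in advance, no polynomial time algorithm can always find a useful grid with $O(M^{2-\delta})$ breakpoints unless P = NP.

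## 1 Introduction

Decision problems with logit behavior, such as competitive facility planning and security games, have non-convex sum of fractionals objectives. Bose, Sinha and Mai [2022] solve a distributionally robust optimization (DRO) version of these problems with a mixed integer second order cone program (MISOCP). The first step of their method rounds each of the $M$ decision variables down to a uniform grid with $K$ pieces. Their Theorem 2 bounds the resulting loss by $O(1/K)$.

The constant in this bound grows with the steepness of the utilities, so the guarantee weakens as agents become more rational. Raising $K$ is costly, because every breakpoint adds a binary variable and one continuous variable per sample. The natural remedy is to put the breakpoints where the data need them. With one variable this works well: a constant number of quantiles gives constant accuracy, whatever the steepness and the number of samples. We determine how far the remedy goes with many variables. We work with the max-capture facility cost problem (MC-FCP) of Bose et al.

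Our *first contribution* is an instance on which *every* grid with $M^{2-\delta}$ breakpoints fails (Theorem 2). Inside one cell of the grid, the objective rises from nearly $0$ to nearly $1$. This rules out rounding, and it also rules out every surrogate that is concave on each cell. The utilities are affine, and the slopes and the number of samples are at most $M$.

Our *second contribution* is the optimal worst case error of a data-dependent grid, up to a factor $M^{o(1)}$, for radius at most one (Theorems 1 and 3). When slopes are at most $M^{1-\delta}$, the uniform grid is already optimal up to a constant. When slopes are unrestricted, robustness slows the best rate from $1/K$ to $1/\sqrt K$. We also show that $o(M)$ pieces per variable suffice at fixed accuracy (Theorem 4), so the factor $M^{o(1)}$ cannot be replaced by a constant.

In these results the grid sees the samples but not the linear constraints. Our *final contribution* removes that restriction for efficient algorithms. Given the samples and a general polytope of decisions, it is NP-hard to find $O(M^{2-\delta})$ breakpoints that retain even a small constant part of an optimum close to $1$ (Theorem 5). In contrast, $O(M^2)$ good breakpoints are easy to compute.

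**Related work:** The closest results are the $O(1/K)$ bounds for uniform grids of Yang et al. [2012], Bose et al. [2022] and Pham et al. [2022]. The last of these treats sums of ratios under general linear constraints, with the same discretized problem that we study. All three bounds depend on Lipschitz constants. Le et al. [2024] and Pham and Mai [2026] optimize breakpoints in logit models, one univariate function at a time. Magnanti and Stratila [2012] prove a lower bound on the number of pieces for a univariate concave function. We know of no earlier lower bound for these models in which the number of pieces *per variable* grows polynomially with the number of variables.

Our question is also related to $\delta$-covers in discrepancy theory. For Lebesgue measure, a product grid with $O(\epsilon^{-1}\log M)$ points per coordinate approximates the distribution function within $\epsilon$ [Doerr et al., 2005]. See Gnewuch [2024] and Suzuki [2026] for recent work on bracketing covers. Corollary 1 shows that general measures can need $M^{1-o(1)}$ points per coordinate.

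We borrow three tools.

- The graphs are those of Alon, Moitra and Sudakov [2012], who build on a construction of Fox and Loh.
- The regularity argument adapts the induced matching argument of Ruzsa and Szemerédi [1978].
- The hardness proof ends with the list pruning method of Fortune [1979], which Chen et al. [2011] use for preprocessing lower bounds.

Related extremal graphs have been used to limit other kinds of compression [Goel et al., 2012; Dell and van Melkebeek, 2014].

## 2 Background, Notation and a Preliminary Result

We write $[M]=\{1,\dots,M\}$ and use bold font for decisions. Inequalities between vectors hold componentwise. The symbols $\mathbb E$ and $\mathrm{Var}$ refer to the uniform distribution on the $N$ sampled clients.

**Facility Cost Problem**: A firm invests $z_j\in[0,1]$ in site $j\in[M]$. Client $i$ has a continuous nondecreasing utility $h_{ij}(z_j)$ for the site, and we call $e^{h_{ij}(z_j)}$ its *attraction*. Each client has unit demand, and the competitor's attraction is normalized to one. The firm captures client $i$ with probability
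$$F_i(\mathbf z)=\phi\Big(\sum_{j\in[M]}e^{h_{ij}(z_j)}\Big),\qquad \phi(x)=\frac{x}{1+x}.$$
An instance has *sensitivity at most $\lambda$* if all $h_{ij}$ are $\lambda$-Lipschitz, and $\lambda=\infty$ means no restriction. An instance is *affine* if all $h_{ij}$ are affine.

**Robust Objectives**: For a radius $r\ge0$, let $\mathcal Q_r=\{q\in\mathbb R^N:\mathbb Eq=1,\ \mathbb E(q-1)^2\le r\}$. In the notation of Bose et al., $r=2\xi/N$. The minimax and variance regularized objectives are
$$\mathcal G^{\rm DRO}(\mathbf z)=\min_{q\in\mathcal Q_r,\ q\ge0}\mathbb E[qF(\mathbf z)],\qquad \mathcal G^{\rm VR}(\mathbf z)=\min_{q\in\mathcal Q_r}\mathbb E[qF(\mathbf z)]=\mathbb EF(\mathbf z)-\sqrt{r\,\mathrm{Var}\,F(\mathbf z)}.$$
We write $\mathcal G$ for either one. *Every theorem below holds for both*, and we never assume that they coincide.

Clearly $\mathcal G^{\rm VR}\le\mathcal G^{\rm DRO}\le\mathbb EF$. With $D=F(\mathbf z)-F(\mathbf z')$, the Cauchy–Schwarz inequality gives
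$$|\mathcal G(\mathbf z)-\mathcal G(\mathbf z')|\le\mathbb E|D|+\sqrt{r\,\mathbb ED^2}.\tag{1}$$
Since $\mathrm{Var}\,F\le\min(\mathbb EF,1-\mathbb EF)$, we also have
$$\mathbb EF\le x\ \Rightarrow\ -\sqrt{rx}\le\mathcal G\le x,\qquad\quad \mathbb EF\ge1-x\ \Rightarrow\ \mathcal G\ge1-x-\sqrt{rx}.\tag{2}$$

**Grids**: A *grid* $\Gamma$ consists of finite sets $\Gamma_j\subset[0,1]$ of breakpoints, each containing $0$. Its *size* is $|\Gamma|=\sum_j|\Gamma_j|$. It is a *$K$-grid* if $|\Gamma_j|\le K$ for all $j$. The vector $\lfloor\mathbf z\rfloor$ is obtained by rounding each $z_j$ down to $\Gamma_j$. A *cell* is the set of all points with a given rounding.

For a polytope $Z\subseteq[0,1]^M$, define
$$\mathrm{OPT}(Z)=\max_{\mathbf z\in Z}\mathcal G(\mathbf z),\qquad \mathrm{OPT}_\Gamma(Z)=\max_{\mathbf z\in Z}\mathcal G(\lfloor\mathbf z\rfloor).$$
If $Z$ is closed under decreasing coordinates, then $\mathrm{OPT}_\Gamma(Z)$ is the best value of a feasible grid point. This is the quantity that the MISOCP computes. The error of a grid is
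$$\mathrm{err}(\Gamma)=\sup_{\mathbf z\in[0,1]^M}|\mathcal G(\mathbf z)-\mathcal G(\lfloor\mathbf z\rfloor)|=\sup_Z|\mathrm{OPT}(Z)-\mathrm{OPT}_\Gamma(Z)|.$$
We study
$$\mathrm{err}^*(M,K,\lambda,r)=\sup_{\text{instances}}\ \inf_{K\text{-grids }\Gamma}\mathrm{err}(\Gamma).$$
The supremum is over instances with $M$ sites, sensitivity at most $\lambda$ and any number of clients. The grid is chosen after the instance.

A first bound comes from combining uniform breakpoints with quantiles. Put $\Lambda=\min(\lambda,K)$ and
$$\Phi(m)=\frac{\min(\Lambda,m)+\sqrt{r\,\Lambda\min(\Lambda,m)}}{K}.$$

**Theorem 1.** *For all $M,K\ge1$, $\lambda\in(0,\infty]$ and $r\ge0$, we have $\mathrm{err}^*(M,K,\lambda,r)\le2\Phi(M)$.*

Thus $K=O(M/\epsilon+rM/\epsilon^2)$ pieces give error $\epsilon$ at any sensitivity. The factor $M$ comes from adding up the errors of the individual sites. If each client has non-constant utility for at most $d$ sites, the proof gives $d$ in place of $M$. A hard instance therefore needs clients who each respond to many sites.

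## 3 Towards a Lower Bound for Every Grid

We need many decisions that each capture almost all clients, with each client captured through just one site and at an investment that barely suffices. Different decisions must also need different investments at the same site. Induced matchings provide this structure.

### 3.1 General Recipe to Form a Hard Instance

**Induced Matchings**: A matching is *induced* if no other edge of the graph joins two of its endpoints. We use the following bipartite form of a theorem of Alon et al. [2012]. Appendix A proves it by their method.

**Lemma 1.** *For $\eta\in(0,1/2]$ and $\delta\in(0,1)$ there is $A\ge2$ with the following property. For every integer $\kappa\ge1$ one can construct, in time polynomial in $\kappa$, a bipartite graph $(U,V,\mathcal E)$ with $|U|=n$, and a partition of $\mathcal E$ into $J$ induced matchings of at most $\kappa$ edges each, such that:*

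*(a) $n/2\le|V|\le n$, and each $v\in V$ has at most $\eta n$ non-neighbors in $U$;*

*(b) $\kappa\le n\le A\kappa^{1+\delta}$ and $J\le2n^2/\kappa\le A\kappa^{1+\delta}$.*

Because the matchings are induced and disjoint, we have:

**(P0)** If $uv$ is an edge, the only matching that touches both $u$ and $v$ is the one containing $uv$.

**Threshold Instance**: The clients are the vertices of $U$. The sites are the $J$ matchings, padded with further sites up to a total of $M$. Each $v\in V$ will index a good decision.

Number the edges of each matching $1,2,\dots$. Let $w_k=\frac34+\frac{k}{4\kappa}$ and $\beta=\lceil\ln(M/\eta)\rceil$. The *window* of the $k$-th edge of a matching is $[w_{k-1},w_k]$. Set
$$h_{uj}(x)=\begin{cases}\beta+\dfrac{8\beta\kappa}{\eta}(x-w_k)&\text{if $u$ is on the $k$-th edge of matching $j$},\\[1mm]-\beta&\text{otherwise.}\end{cases}\tag{3}$$
In the first case, say that $j$ *reaches* $u$ at $\mathbf z$ if $z_j>w_k-\eta/(4\kappa)$. In the second case $j$ never reaches $u$. A site that does not reach $u$ has attraction at most $e^{-\beta}\le\eta/M$. Hence:

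**(P1)** If no site reaches $u$ at $\mathbf z$, then $F_u(\mathbf z)\le\eta$.

**(P2)** If $u$ is on the $k$-th edge of matching $j$ and $z_j\ge w_k$, then $F_u(\mathbf z)\ge1-\eta$.

There are $M^{2-o(1)}$ edges, and a breakpoint lies in at most two of their windows. So a small grid misses almost all the windows of the edges at some vertex $v$. This leads to our main example.

**Theorem 2.** *Fix $r\ge0$ and $\epsilon,\delta\in(0,1)$. For all large $M$ there is an affine instance with $M$ sites, at most $M$ clients and sensitivity at most $M$, such that every grid $\Gamma$ of size at most $M^{2-\delta}$ satisfies the following.*

*(i) Some box $Z=\{\mathbf 0\le\mathbf z\le\mathbf z^+\}$ has $\mathrm{OPT}(Z)\ge1-\epsilon$ and $\mathrm{OPT}_\Gamma(Z)\le\epsilon$.*

*(ii) Every function $\widehat{\mathcal G}$ that is concave on each cell of $\Gamma$ has $\sup_{\mathbf z}|\widehat{\mathcal G}(\mathbf z)-\mathcal G(\mathbf z)|\ge\frac12-\epsilon$.*

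Part (ii) applies to any mixed integer convex model in $\mathbf z$ whose integer variables only select a cell. In particular, it covers linear interpolation of the attractions in $\mathcal G^{\rm DRO}$. Each interpolated $F_i$ is concave on a cell, and so is a minimum of their nonnegative combinations.

### 3.2 Applications

**A Single Budget**: If slopes are unrestricted, the box in Theorem 2 can be replaced by one budget constraint with site-specific costs.

**Bayesian Security Game with Quantal Response**: Take targets $0,1,\dots,M$ with coverage $y_j$. Attacker type $i$ has utility $0$ for target $0$ and utility $h_{ij}(1-y_j)$ for target $j\ge1$. The defender receives $1$ if the harmless target $0$ is attacked and $0$ otherwise. Her expected utility against type $i$ is then $1-F_i(\mathbf 1-\mathbf y)$. The robust objectives and $\mathrm{err}(\Gamma)$ are defined from these utilities as before.

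**Distribution Functions**: With sharp thresholds, the construction bounds the size of product grids for arbitrary probability measures.

**Corollary 1.** *Fix $r\ge0$ and $\epsilon,\delta\in(0,1)$. For all large $M$ the following objects exist, where $\Gamma$ ranges over all grids of size at most $M^{2-\delta}$.*

*(a) An affine instance such that, for every $\Gamma$, some $Z=\{\mathbf z\in[0,1]^M:\mathbf c^T\mathbf z\le1\}$ with $\mathbf c>\mathbf 0$ has $\mathrm{OPT}(Z)\ge1-\epsilon$ and $\mathrm{OPT}_\Gamma(Z)\le\epsilon$.*

*(b) A security game as above, with at most $M$ types, in which every $\Gamma$ has $\mathrm{err}(\Gamma)\ge1-2\epsilon$.*

*(c) A probability measure on $[0,1]^M$, with at most $M$ atoms, whose distribution function varies by at least $1-\epsilon$ on some cell of every $\Gamma$.*

## 4 Scaling up in Number of Pieces

Theorem 2 concerns grids too small to give any accuracy. We next find the rate at which the error falls as pieces are added.

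**Optimal Rate**: We stack $T$ copies of the client population and give each copy its own windows. Two extra sites let the firm capture most clients except those in or near one chosen copy. The worst case distribution then raises the weight of that copy by a factor of order $1+\sqrt{rT}$, which magnifies its rounding error.

**Theorem 3.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all $M\ge3$, $K\ge1$, $\lambda\in(0,\infty]$ and $r\in[0,1]$,*
$$\mathrm{err}^*(M,K,\lambda,r)\ \ge\ c_\delta\,\Phi(M^{1-\delta})\ \ge\ c_\delta M^{-\delta}\,\Phi(M).$$
*The bound holds already for affine instances.*

For $r\le1$, Theorems 1 and 3 give two notable regimes.

- If $\min(\lambda,K)\le M^{1-\delta}$, the optimal error is $\Theta_\delta(\min(1,\lambda/K))$. The uniform grid attains it, so fitting the breakpoints gains only a constant in the worst case.
- If $\lambda=\infty$ and $K\ge M$, the optimal error is $M/K+\sqrt{rM/K}$ up to a factor $O_\delta(M^\delta)$. So no $O(1/K)$ guarantee independent of sensitivity exists when $r>0$.

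**A Sublinear Number of Pieces**: One might suspect that the loss of $M^\delta$ is an artifact and that Theorem 1 is tight up to a constant. That is not the case.

**Theorem 4.** *For all fixed $r\ge0$ and $c>0$, $\mathrm{err}^*(M,\lceil cM\rceil,\infty,r)\to0$ as $M\to\infty$. Consequently, for fixed $\epsilon\in(0,1)$, the least $K$ with $\mathrm{err}^*(M,K,\infty,r)\le\epsilon$ satisfies*
$$K\ge M^{1-o(1)}\qquad\text{and}\qquad K=o(M).$$

The proof refines a quantile grid greedily. A long run of refinements would produce a dense graph covered by large matchings with a triangular pattern of non-edges. The regularity lemma excludes such a graph.

## 5 Computing the Breakpoints

If the polytope $Z$ is known, the grid $\Gamma_j=\{0,z_j^*\}$ built from an optimal solution loses nothing. A lower bound for this setting must therefore be computational. The quantiles in Theorem 1 can be located approximately by bisection. So for affine instances with fixed $r$ and $\epsilon$, a grid of size $O(M^2)$ and error $\epsilon$ can be found in polynomial time. The exponent $2$ cannot be lowered unless P = NP.

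**Theorem 5.** *Fix $r\ge0$, $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$. Consider a deterministic polynomial time algorithm whose input is an affine instance and a polytope $Z\subseteq[0,1]^M$ described by linear constraints, all with rational coefficients. Suppose that, whenever $\mathrm{OPT}(Z)\ge1-\epsilon$, it outputs a grid $\Gamma$ of size $O(M^{2-\delta})$ with $\mathrm{OPT}_\Gamma(Z)>\epsilon$. Then $\mathrm P=\mathrm{NP}$.*

The algorithm is not asked to find a good decision. It only proposes the grid, and an exact solver with unlimited time may do the rest. Ordinary hardness of approximation therefore does not imply the theorem.

In the proof, each $v\in V$ receives its own Boolean formula, and the constraints allow the decision indexed by $v$ only if that formula is satisfiable. A small grid can serve only a few vertices. Choosing one thus shortens a list of formulas while keeping a satisfiable member.

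## 6 Conclusion

For robust MC-FCP at fixed accuracy and radius, a guarantee independent of sensitivity costs $M^{2-o(1)}$ breakpoints in the worst case. At moderate sensitivity and radius at most one, uniform breakpoints are optimal up to a constant.

These results have three limits. They concern product grids shared by all clients, and do not bound the number of integer variables in arbitrary formulations. They do not cover the special case in which the only constraint is $\sum_jz_j\le m$. Their constants are also large, so they make no prediction for a few dozen sites. The exact growth between $M^{1-o(1)}$ and $o(M)$ remains open, and any improvement of Lemma 1 would carry over to the lower bound.

## A Proof of Lemma 1

Fix an integer $C\ge84^{1+2/\delta}$ and put $b=C/84$, so that $84^2\le b^\delta$. Let $d$ be the least integer with $d\ge C^4/\eta$ and $b^d\ge\kappa$. Then $b^d\le A_0\kappa$ for a constant $A_0=A_0(\eta,\delta)$.

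Let $U$ and $V_0$ be copies of $[C]^d$, so $n=C^d\ge\kappa$. Let $\mu$ be the mean of $\|u-v\|^2$ over $U\times V_0$. Join $u$ and $v$ when $\big|\|u-v\|^2-\mu\big|\le d$.

The variance of $\|u-v\|^2$ is at most $dC^4/4$. By Chebyshev's inequality, at most a fraction $\eta/4$ of the pairs are non-edges. Keep only the set $V\subseteq V_0$ of vertices with at most $\eta n$ non-neighbors. Markov's inequality gives (a).

The number of $x\in\mathbb Z^d$ with $\|x\|^2\le2d$ is at most
$$e^{2d}\Big(\sum_{k\in\mathbb Z}e^{-k^2}\Big)^d\le14^d.$$
So we can greedily color $U$ with $14^d$ colors such that distinct points of the same color have squared distance greater than $2d$. Classify each edge $uv$ by the triple $(u+v,\ \|u-v\|^2,\ \text{color of }u)$. The number of classes is at most
$$(2C)^d(2d+1)14^d\le84^dn=n^2/b^d\le n^2/\kappa.$$

Let $uv$ and $u'v'$ be distinct edges of one class. Since $u+v=u'+v'$, we have $u\ne u'$ and $v\ne v'$. The parallelogram law for $(u-v)/2$ and $(u'-v')/2$ gives
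$$\|u-v'\|^2=\|u-v\|^2-\|u-u'\|^2<\mu-d.$$
Hence $uv'$ is not an edge, and each class is an induced matching.

Splitting the classes into parts of at most $\kappa$ edges gives $J\le2n^2/\kappa$. Finally, $n^2=b^{2d}84^{2d}\le(A_0\kappa)^{2+\delta}$ and $n\le n^2/\kappa$, which proves (b). All steps take time polynomial in $n$. ∎

## B Proof of Theorem 1

Let $K'=\lceil K/2\rceil$ and $H_j(x)=\mathbb E\,\phi(e^{h_{ij}(x)})$. The function $H_j$ is continuous and nondecreasing, with values in $[0,1]$. Partition $[0,1]$ into $K'$ intervals on which $H_j$ has equal increments. Let $\Gamma_j$ consist of their left endpoints together with $0,1/K',\dots,(K'-1)/K'$. Then $|\Gamma_j|\le2K'-1\le K$.

Fix $\mathbf z$ and let $D=F(\mathbf z)-F(\lfloor\mathbf z\rfloor)\ge0$. The uniform points ensure that rounding lowers each utility by at most $2\lambda/K$. The logarithm of a client's total attraction falls by at most the same amount. Since $t\mapsto\phi(e^t)$ is $\frac14$-Lipschitz and $D_i\le1$, we get $D_i\le\Lambda/K$.

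Next, round one coordinate at a time. By concavity, $\phi(a+x)-\phi(a+x')\le\phi(x)-\phi(x')$ for $a\ge0$ and $x\ge x'\ge0$. Therefore
$$\mathbb ED\le\sum_j\big(H_j(z_j)-H_j(\lfloor\mathbf z\rfloor_j)\big)\le\frac1{K'}\sum_j\big(H_j(1)-H_j(0)\big)\le\frac{2M}K.$$
So $\mathbb ED\le2\min(\Lambda,M)/K$ and $\mathbb ED^2\le(\Lambda/K)\,\mathbb ED$. Inequality (1) completes the proof. ∎

## C Proof of Theorem 2

Choose $\eta$ so small that $\zeta=3\eta+\sqrt{3r\eta}\le\epsilon/2$. Apply Lemma 1 with $\eta$, $\delta/2$ and $\kappa=\lfloor(M/A)^{1/(1+\delta/2)}\rfloor$, and take the instance (3). Then $n,J\le M$. The slopes are $O(\kappa\log M)$, which is at most $M$ for large $M$. Since $(2-\delta)(1+\delta/2)<2$, we have $M^{2-\delta}=o(\kappa^2)$.

Call an edge of matching $j$ *hit* if $\Gamma_j$ meets its window. For large $M$, the number of hit edges is at most
$$2|\Gamma|\le\eta\kappa^2/2\le\eta n|V|.$$
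Hence some $v\in V$ has at most $\eta n$ hit edges.

For $s\in[0,1]$ define $\mathbf z(s)$ as follows. If $v$ is on the $k$-th edge of matching $j$ and that edge is not hit, set
$$z_j(s)=(1-s)w_{k-1}+sw_k.$$
Set all other coordinates to zero. Each moving coordinate stays in a closed interval free of breakpoints, so the whole segment lies in one cell.

At least $(1-2\eta)n$ edges at $v$ are not hit, so (P2) applies to that many clients at $\mathbf z(1)$.

Now let $s\le1-\eta$ and let $u$ be a neighbor of $v$. A site that reaches $u$ at $\mathbf z(s)$ must touch both $u$ and $v$. By (P0) it is the matching containing $uv$. If $uv$ is its $k$-th edge, its investment is at most $w_k-\eta/(4\kappa)$. So $u$ is not reached, and (P1) applies. Together these give
$$\mathbb EF(\mathbf z(1))\ge1-3\eta,\qquad \mathbb EF(\mathbf z(s))\le2\eta\quad\text{for }s\le1-\eta.\tag{4}$$
By (2), $\mathcal G(\mathbf z(1))\ge1-\zeta$, and $|\mathcal G(\mathbf z(s))|\le\zeta$ for $s\le1-\eta$.

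For (i), take $\mathbf z^+=\mathbf z(1)$. Every $\mathbf z\le\mathbf z^+$ has $\lfloor\mathbf z\rfloor\le\mathbf z(0)$. Thus $\mathcal G(\lfloor\mathbf z\rfloor)\le\mathbb EF(\mathbf z(0))\le\epsilon$.

For (ii), suppose $|\widehat{\mathcal G}-\mathcal G|\le\tau$ everywhere. Concavity along the segment gives
$$\zeta+\tau\ge\widehat{\mathcal G}(\mathbf z(1-\eta))\ge\eta(-\zeta-\tau)+(1-\eta)(1-\zeta-\tau)=1-\eta-\zeta-\tau.$$
Hence $\tau\ge\frac12-2\zeta\ge\frac12-\epsilon$. ∎

## D Proof of Corollary 1

Use the graph and the parameters of Appendix C.

**(a)** Redefine $w_k=(4n)^{k-\kappa}$ for $0\le k\le\kappa$. Replace the first line of (3) by $\beta+4\beta(x/w_k-1)$. This utility equals $\beta$ at $x=w_k$ and is at most $-\beta$ for $x\le w_k/2$.

Call the $k$-th edge of matching $j$ hit if $\Gamma_j$ meets $(w_k/2,\,nw_k]$. These intervals are disjoint, so again some $v$ has at most $\eta n$ hit edges. Put $c_j=1/(nw_k)$ if $v$ is on the $k$-th edge of matching $j$, and $c_j=1/(nw_0)$ otherwise.

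Investing the corresponding $w_k$ in each matching at $v$ is feasible and gives $\mathbb EF\ge1-2\eta$.

Now let $\mathbf z$ be feasible. A site not touching $v$ has $z_j\le nw_0<w_1/2$. A site whose edge at $v$ is the $k$-th and is not hit has $z_j\le nw_k$, and so $\lfloor\mathbf z\rfloor_j\le w_k/2$. By (P0), $F_u(\lfloor\mathbf z\rfloor)\le\eta$ whenever $uv$ is an edge that is not hit. Hence $\mathbb EF(\lfloor\mathbf z\rfloor)\le3\eta$, and (2) gives both claims.

**(b)** Return to the instance (3), and construct $\mathbf z(s)$ from the reflected sets $1-\Gamma_j$. The windows are closed, so the segment $\mathbf y(s)=\mathbf 1-\mathbf z(s)$ lies in one cell of $\Gamma$.

By (4), the defender's mean utility is at least $1-2\eta$ at $\mathbf y(0)$ and at most $3\eta$ at $\mathbf y(1)$. It is nondecreasing in $\mathbf y$, and $\lfloor\mathbf y(0)\rfloor\le\mathbf y(1)$. By (2), rounding $\mathbf y(0)$ loses at least $1-2\epsilon$.

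**(c)** Give each $u\in U$ an atom of mass $1/n$. Its $j$-th coordinate is $1-(w_{k-1}+w_k)/2$ if $u$ is on the $k$-th edge of matching $j$, and $0$ otherwise. Take $v$ and $\mathbf y(s)$ as in (b).

By (P0), the atom of every neighbor of $v$ lies below $\mathbf y(0)$. If its edge to $v$ is not hit, the atom does not lie below $\mathbf y(1)$. Since $\mathbf y(1)\le\mathbf y(0)$, the distribution function differs by at least $1-2\eta$ at these two points. ∎

## E Proof of Theorem 3

The second inequality is immediate from the definition of $\Phi$. For the first, take $A$ from Lemma 1 with $\eta=1/2$ and the given $\delta$. Fix an integer $T_0\ge1764$ such that $A\kappa^2e^{-T_0\kappa}\le1/2$ for all $\kappa\ge1$. In this proof, every attraction that we do not specify is the constant $1/(2M)$.

**The case $\Lambda<2T_0$.** Take one client with $h_{11}(x)=ax$, where $a=\min(\lambda,1)$. Then $\mathcal G=F_1$, and its derivative in $z_1$ is at least $a/25$. Some piece of $\Gamma_1$ has length at least $1/K$, so $\mathrm{err}(\Gamma)\ge a/(25K)$. This suffices, because $\Phi(M^{1-\delta})\le2\Lambda/K\le4T_0a/K$.

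**The instance for $\Lambda\ge2T_0$.** Let
$$\kappa_M=\max\Big\{1,\Big\lfloor\big(\tfrac{M-2}{A}\big)^{1/(1+\delta)}\Big\rfloor\Big\},\qquad \kappa=\min\Big\{\kappa_M,\Big\lfloor\tfrac{\Lambda}{2T_0}\Big\rfloor\Big\},\qquad T=\Big\lfloor\tfrac{\Lambda}{2\kappa}\Big\rfloor.$$
For some $c'>0$ depending only on $\delta$,
$$T\ge T_0,\qquad \Lambda/4\le T\kappa\le\Lambda/2,\qquad \kappa\ge c'\min(\Lambda,M^{1-\delta}).\tag{5}$$
Take the graph of Lemma 1, or a single edge if $\kappa=1$. In either case (a) and (b) hold and $J\le M-2$. Since $|\mathcal E|\ge n^2/4$, we also have $J\le8|\mathcal E|/\kappa$.

The clients are the $Tn$ pairs $(t,u)\in[T]\times U$. Choose disjoint open intervals $I_{t,k}\subset[1/2,1]$ of length $1/(2T\kappa)$, for $t\in[T]$ and $k\in[\kappa]$. If $u$ is on the $k$-th edge of matching $j$, the utility of $(t,u)$ for site $j$ is the increasing affine function that maps $I_{t,k}$ onto $(0,1)$. Its slope is $2T\kappa\le\lambda$, and its value at $0$ is at most $-T\kappa$.

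There are two further sites, named $+$ and $-$. Client $(t,u)$ has utilities $Tx-t$ and $Tx-(T-t)$ for them.

**A badly rounded decision.** Fix a $K$-grid. If $f$ is the $k$-th edge of matching $j$, let $g(t,f)=|\Gamma_j\cap I_{t,k}|$. These numbers sum to at most $JK$, so their average over $[T]\times\mathcal E$ is at most $8K/(T\kappa)$. By Jensen's inequality and $T\kappa\le K$, the average of $1/(g+1)$ is at least $T\kappa/(9K)$.

For some $t$ and $v$, the average over the edges at $v$ is at least this large. As $v$ has at least $n/2$ edges,
$$\sum_{f\ni v}\frac1{g(t,f)+1}\ge\frac{nT\kappa}{18K}.\tag{6}$$

We define $\mathbf z'\le\mathbf z$. Suppose $f\ni v$ is the $k$-th edge of matching $j$. Choose $z_j'<z_j$ in $I_{t,k}$ with the same rounding and with
$$2T\kappa\,(z_j-z_j')=\frac1{2(g(t,f)+1)}.$$
In both vectors, invest $t/T$ in site $+$, invest $1-t/T$ in site $-$, and invest zero in all remaining sites. Then $\lfloor\mathbf z\rfloor\le\mathbf z'\le\mathbf z$.

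Call $(t,u)$ *active* if $t$ is the chosen index and $uv$ is an edge. On the segment from $\mathbf z'$ to $\mathbf z$, the attraction of an active client has three parts.

- The sites $\pm$ contribute $2$.
- The matching containing $uv$ contributes $e^h$ with $h\in(0,1)$.
- By (P0), all other sites contribute a constant, which is at most $ne^{-T\kappa}+1/2\le1$.

The total is below $6$, so the derivative of the client's $F$ in $h$ is at least $1/49$. Writing $\ell=1-F(\mathbf z)$, every active client satisfies
$$\ell_{(t,u)}\ge\frac17,\qquad F_{(t,u)}(\mathbf z)-F_{(t,u)}(\lfloor\mathbf z\rfloor)\ge\frac1{98\,(g(t,uv)+1)}.\tag{7}$$

**The worst case weights.** The sites $\pm$ give client $(s,u)$ attraction at least $e^{|s-t|}$. So $\ell_{(s,u)}\le e^{-|s-t|}$, and $\mu=\mathbb E\ell\le3/T$. The active clients give $\mathbb E\ell^2\ge1/(98T)$. With $\sigma^2=\mathrm{Var}\,\ell$ and $T\ge1764$, we obtain
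$$\mu^2\le\frac9{T^2}\le\frac1{98T}-\frac9{T^2}\le\sigma^2\le\frac3T.$$

Let $q=1+\sqrt r\,(\ell-\mu)/\sigma$. Then $q\in\mathcal Q_r$ and $\mathbb E[qF(\mathbf z)]=\mathcal G^{\rm VR}(\mathbf z)$. Also $q\ge0$, because $r\le1$ and $\mu\le\sigma$. For either objective it follows that
$$\mathcal G(\mathbf z)-\mathcal G(\lfloor\mathbf z\rfloor)\ge\mathbb E\big[q\,(F(\mathbf z)-F(\lfloor\mathbf z\rfloor))\big].$$
Every client contributes a nonnegative amount on the right. An active client has $\ell-\mu\ge1/8$, and hence $q\ge1+\sqrt{rT}/14$. By (6) and (7),
$$\mathrm{err}(\Gamma)\ge\Big(1+\frac{\sqrt{rT}}{14}\Big)\frac{\kappa}{1764K}\ge\frac{\kappa+\sqrt{r\Lambda\kappa}/28}{1764K}.$$
The lower bound on $\kappa$ in (5) finishes the proof. ∎

## F Proof of Theorem 4

We use Szemerédi's regularity lemma in its form for probability spaces [Szemerédi, 1978; see Tao, 2006].

**Lemma (regularity).** *For each $\gamma>0$ there is $s_0$ with the following property. For any measurable subset $W$ of a product of two probability spaces, each space has a partition into at most $s_0$ parts such that the pairs of parts that are not $\gamma$-regular have total measure at most $\gamma$.*

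Here $(P,P')$ is $\gamma$-regular if, for all $B\subseteq P$ and $B'\subseteq P'$ of relative measure at least $\gamma$, the densities of $W$ in $B\times B'$ and in $P\times P'$ differ by at most $\gamma$.

The lower bound in the theorem follows from Theorem 2. For the upper bound, fix $c,\alpha>0$. By (1), it suffices to find, for every instance with $M\ge M_0(c,\alpha)$ sites, a grid with at most $cM$ points per site such that
$$\mathbb EF(\mathbf z)-\mathbb EF(\lfloor\mathbf z\rfloor)\le\alpha\quad\text{for all }\mathbf z.\tag{8}$$
Put $Q=\lfloor cM/2\rfloor$, $L=\lceil6/(c\alpha)\rceil$ and $T=\lfloor Q/L\rfloor$. For large $M$,
$$M/Q\le3/c,\qquad M/(LQ)\le\alpha/2,\qquad M/T\le4L/c.$$

**Capture as a union of events.** Let $\Omega$ be the probability space of $(i,Y_0,\dots,Y_M)$, where $i$ is a uniform client and the $Y_j$ are independent standard exponentials. The events
$$C_j(x)=\{Y_j<e^{h_{ij}(x)}Y_0\}$$
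increase with $x$. Conditioning on $i$ and $Y_0$ shows that $\Pr(\bigcup_jC_j(z_j))=\mathbb EF(\mathbf z)$. It also shows that $\Pr(C_j(x))=H_j(x)$, the function from Appendix B.

For each $j$, partition $[0,1]$ into $LQ$ *fine* intervals with equal increments of $H_j$. Group them consecutively into $Q$ *coarse* intervals of $L$ fine intervals each. If the $k$-th coarse interval has endpoints $x<x'$, let $S_{j,k}=C_j(x')\setminus C_j(x)$. For fixed $j$ these sets are disjoint, and each has measure at most $1/Q$.

**Greedy refinement.** Start with the left endpoints of the coarse intervals. In round $t=1,\dots,T$, stop if (8) holds. Otherwise, pick a violating $\mathbf z^t$ and let $\mathbf y^t$ be its current rounding. For each $j$, let $k(j,t)$ index the coarse interval containing $z^t_j$, and add the left endpoints of all fine intervals inside it.

Each site ends with at most $Q+TL\le cM$ points. So it is enough to derive a contradiction from the assumption that all $T$ rounds find a violation.

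Call $j$ *fresh at $t$* if its coarse interval $k(j,t)$ was not refined before round $t$. In that case $y^t_j$ is the left endpoint of this interval. For fixed $j$, the indices $k(j,t)$ of its fresh rounds are distinct.

Give $[T]$ the uniform measure. Let $W\subseteq\Omega\times[T]$ consist of the pairs $(\omega,t)$ such that:

- $\omega\notin\bigcup_jC_j(y_j^t)$, and
- $\omega\in S_{j,k(j,t)}$ for some $j$ that is fresh at $t$.

We call such a $j$ a *witness* of the pair.

A site that is not fresh has $\Pr(C_j(z_j^t)\setminus C_j(y_j^t))\le1/(LQ)$. These sites account for at most $\alpha/2$ of each violation, so $W$ has measure at least $\alpha/2$. Moreover,
$$j\text{ fresh at }t,\ \ \omega\in S_{j,k'},\ \ k'<k(j,t)\quad\Longrightarrow\quad(\omega,t)\notin W,\tag{9}$$
because such an $\omega$ lies in $C_j(y_j^t)$.

**The contradiction.** Apply the regularity lemma to $W$. For $(\omega,t)\in W$ in a pair of parts $(P,P')$, and for a witness $j$, define
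$$B=P\cap\bigcup_{k'<k(j,t)}S_{j,k'},\qquad B'=\{t'\in P':\ j\text{ is fresh at }t',\ k(j,t')\ge k(j,t)\}.$$
Discard $(\omega,t)$ in any of three cases.

1. The pair $(P,P')$ is irregular, or $W$ has density at most $\gamma$ in it. This discards measure at most $2\gamma$.

2. For some witness, $\Pr(B)<\gamma\Pr(P)$. For fixed $j$ and $P$, the indices $k$ with $\Pr(P\cap\bigcup_{k'<k}S_{j,k'})<\gamma\Pr(P)$ form an initial segment. So the points $\omega$ involved have measure at most $\gamma\Pr(P)+1/Q$. Each $\omega$ has $j$ as a witness for at most one $t$. This discards measure at most $M(\gamma+s_0/Q)/T$.

3. For some witness, $|B'|<\gamma|P'|$. For fixed $j$ and $P'$, this concerns fewer than $\gamma|P'|$ rounds, because their indices $k(j,t)$ are distinct. Each round accounts for measure at most $1/(QT)$. This discards measure at most $\gamma M/Q$.

The total is at most
$$\gamma\Big(2+\frac{4L+3}{c}\Big)+\frac{4Ls_0}{cQ}.$$
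Choose $\gamma$ small in terms of $c$ and $\alpha$, and then take $M$ large. The total is then below $\alpha/2$, so some $(\omega,t)$ survives.

Take a witness of this pair. Its sets $B$ and $B'$ have relative measure at least $\gamma$ in a regular pair of density greater than $\gamma$. Hence $B\times B'$ meets $W$. This contradicts (9). ∎

## G Proof of Theorem 5

We use a standard consequence of the PCP theorem [Arora et al., 1998] and the graph construction of Feige et al. [1996].

**Fact.** *For each $\eta>0$ there are a constant $L$ and a polynomial time map from CNF formulas $\psi$ to graphs on vertex sets $[P]\times[L]$ with the following properties. If $\psi$ is satisfiable, some independent set meets every group $\{p\}\times[L]$. Otherwise, every independent set has at most $\eta P$ vertices.*

Fix a rational $\eta>0$ with $6\eta+\sqrt{2r\eta}\le\epsilon$. Let $p(s)$ be a polynomial bound on $P$ for formulas of size at most $s$. Apply Lemma 1 with $\eta$, $\delta/2$ and $\kappa=\max(p(s),\kappa_0)$, where $\kappa_0$ is a large constant.

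We first use the assumed algorithm to *prune* a list $(\psi_v)_{v\in V}$ of formulas of size at most $s$. Pruning returns at most $|V|/2$ of the formulas, including a satisfiable one if the list has one.

**The instance.** Let $X_v$ be the graph of $\psi_v$, with $P_v\le n$ groups. Distribute the matchings that touch $v$ among these groups by a map $\pi_v$. Do this evenly, so that each group receives at most $\lceil n/P_v\rceil\le2n/P_v$ matchings. Let $V_j$ be the set of endpoints of matching $j$ in $V$, and let $k(j,v)$ be the number of its edge at $v$.

For each matching $j$, create $L$ sites $(j,l)$, each with the utilities (3). For each $v\in V$, add a site of constant utility $-\beta$, and call its investment $\theta_v$. Thus $M=JL+|V|=O(\kappa^{1+\delta/2})$. We compute $\beta$ with this $M$, so (P1) and (P2) remain valid.

The polytope $Z\subseteq[0,1]^M$ has the constraints
$$\sum_{v\in V}\theta_v=1,\qquad z_{j,l}\le\sum_{v\in V_j}w_{k(j,v)}\,\theta_v\quad\text{for all }j,l.\tag{10}$$
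In addition, whenever $v\in V_j\cap V_{j'}$ and the vertices $(\pi_v(j),l)$ and $(\pi_v(j'),l')$ are adjacent in $X_v$, it has the constraint
$$z_{j,l}+z_{j',l'}\le2-\theta_v.\tag{11}$$
The construction takes time polynomial in $s$.

**If some formula is satisfiable.** Let $\psi_v$ be satisfiable, and take an independent set $\{(p,l_p):p\in[P_v]\}$ of $X_v$. Set $\theta_v=1$. For each matching $j$ at $v$, invest $w_{k(j,v)}$ in the site $(j,l_{\pi_v(j)})$. Set everything else to zero.

This point is feasible, and (P2) gives $\mathbb EF\ge1-2\eta$. By (2), $\mathrm{OPT}(Z)\ge1-\epsilon$.

**What a good grid reveals.** Call an edge of matching $j$ *hit* if some site $(j,l)$ has a breakpoint in its window. Call $v$ *served* if more than $2\eta n$ of its edges are hit.

*Claim: if $\mathrm{OPT}_\Gamma(Z)>\epsilon$, then $\psi_v$ is satisfiable for some served $v$.*

Take a feasible $\mathbf z$ with $\mathcal G(\lfloor\mathbf z\rfloor)>\epsilon\ge6\eta$. By (P1), more than $5\eta n$ clients are reached at $\lfloor\mathbf z\rfloor$. A site that reaches a client has $z_{j,l}>3/4$.

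Let $\nu(u)$ be the sum of $\theta_{v'}$ over the non-neighbors $v'$ of $u$. Lemma 1(a) gives $\sum_u\nu(u)\le\eta n$. If $u$ is on matching $j$, then $V_j$ consists of the partner of $u$ and of non-neighbors of $u$, since the matching is induced.

Suppose that all $\theta_v\le1/2$. Then (10) forces $\nu(u)>1/4$ for every reached client. At most $4\eta n$ clients have this property, a contradiction. So some $v$ has $\theta_v>1/2$.

The sum of $\nu(u)$ over the neighbors of $v$ is at most $(1-\theta_v)\eta n$. Hence at most $2\eta n$ neighbors have $\nu(u)>(1-\theta_v)/2$. Remove these clients and the non-neighbors of $v$. A set $R$ of more than $2\eta n$ reached clients remains.

Let $u\in R$ be reached by $(j,l)$. If $v\notin V_j$, then (10) would give $z_{j,l}\le1-\theta_v<1/2$. So $v\in V_j$, and by (P0) the edge $uv$ belongs to matching $j$. With $k=k(j,v)$,
$$w_{k-1}<\lfloor\mathbf z\rfloor_{j,l}\le z_{j,l}\le w_k\theta_v+\nu(u)\le w_k\theta_v+\tfrac12(1-\theta_v)\le w_k.$$
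Thus $uv$ is hit for every $u\in R$, and $v$ is served.

For each $u\in R$, choose one site $(j,l)$ that reaches it. Any two of these sites have total investment above $3/2$, and $3/2>2-\theta_v$. By (11), the vertices $(\pi_v(j),l)$ form an independent set of $X_v$. Distinct clients of $R$ use distinct matchings, so this set meets at least
$$\frac{|R|}{2n/P_v}>\eta P_v$$
groups. Therefore $\psi_v$ is satisfiable, which proves the claim.

**Pruning.** Run the assumed algorithm on the instance. If it does not return a grid within its time and size bounds, no formula is satisfiable, and we return the empty list. Otherwise, return the formulas of the served vertices.

We have $|\Gamma|=O(M^{2-\delta})=o(\kappa^2)$, and at most $2|\Gamma|$ edges are hit. For large $\kappa_0$, the number of served vertices is therefore at most
$$|\Gamma|/(\eta n)\le n/4\le|V|/2.$$
If the list contains a satisfiable formula, then $\mathrm{OPT}_\Gamma(Z)>\epsilon$, and by the claim the returned list contains one too.

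**Deciding satisfiability.** Given a formula $\psi$ of size $s$, start with the list $\{\psi\}$. For each variable in turn, do the following.

1. Replace every formula by its two restrictions on that variable. This gives at most $|V|$ formulas, each of size at most $s$.
2. Repeat entries to obtain exactly $|V|$ formulas, and prune. Reject if the result is empty.

At every stage, the list contains a satisfiable formula if and only if $\psi$ is satisfiable. After at most $s$ stages no variables remain, and the formulas can be evaluated directly. The total time is polynomial in $s$, so $\mathrm P=\mathrm{NP}$. ∎
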